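# Stochastic Linear Bandits with Actions Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bandit can be played from incomplete action vectors when the vectors have low intrinsic dimension and their coordinates go missing completely at random. In applications, however, whether a coordinate is recorded depends on its value. We allow an unknown missingness mechanism that depends on the hidden values and on the history, and require only that it reveal each coordinate with conditional probability at least $p$. An adaptive adversary chooses the actions within distance $\zeta$ of an unknown incoherent $m$-dimensional subspace of $\mathbb R^d$. We give a polynomial-time algorithm with expected regret $\widetilde O(m\sqrt T+m/p+\zeta T\sqrt{m/p})$. It rests on an online imputation method that never estimates the mechanism and abstains only $\widetilde O(m/p)$ times. For a constant number of arms and long horizons, we determine the minimax regret, $\widetilde\Theta(\min\{T,\sqrt{mT}+\zeta T/\sqrt p\})$. Without the floor $p$, the two-armed minimax regret for exactly low-rank actions rises to $\widetilde\Theta(\sqrt{mdT})$, even if every mask determines its action. Under the sparse parity hypothesis, no efficient algorithm then has regret $\mathrm{poly}(d)\,T^{1-\nu}$, even if only one percent of the coordinates are missing.

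## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses one of $K$ vectors in $\mathbb R^d$ and receives a noisy linear function of its choice. Dasarathy, Gattani and Jain [11] introduced a version in which the learner sees only some coordinates of each vector. Their actions are i.i.d. in an unknown incoherent subspace of dimension $m$. Each coordinate is revealed with a known probability $p$, independently of everything else. They prove the regret bound

$$
\widetilde O\Big(\frac{\kappa^2m}{p^4K}+m\sqrt T+\frac{\kappa m\sqrt T}{p^2\sqrt K}\Big), \tag{1}
$$

where $\kappa\ge1$ is a conditioning parameter of the action covariance.

The model is motivated by healthcare and recommendation, where independent masks are hard to justify. A test is ordered because its result is expected to be abnormal, and users rate the items they like. Such data are *missing not at random*. This setting is left open in [11], as are approximately low-rank actions, fully sequential learning of the representation, and the necessity of the $\sqrt T/p^2$ term.

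The usual approach corrects the sample covariance by inverse observation probabilities and then extracts a subspace. Neither step is available to us. The observation probabilities depend on values that are hidden, and they may change every round. Adversarial actions also have no population covariance or eigengap. Our method instead uses the randomness of the masks only through properties that survive when more coordinates are revealed.

Our **main contributions** are as follows.

- **Problem formulation.** We allow unknown, value-dependent masks with an observation floor $p$, and adaptively chosen, approximately low-rank actions.
- **Algorithm.** We introduce SIEVE, which either imputes an action or abstains. On exactly low-rank data it reaches any inverse-polynomial accuracy with $\widetilde O(m/p)$ abstentions, without knowing $m$ (Theorem 1).
- **Regret guarantee.** On exactly low-rank data the regret is $\widetilde O(m\sqrt T+m/p)$. Thus informative missingness costs only an additive term (Theorem 2).
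- **Lower bound.** Selection bias amplifies a departure $\zeta$ from low rank by the factor $1/\sqrt p$, even when the model is known. This matches our upper bound (Theorem 3).
- **Limits without a floor.** Masks that merely determine their actions cost an extra factor $\sqrt d$ in regret. Under the sparse parity hypothesis they also make the problem computationally intractable (Theorems 4 and 5).

## 2 Related Work

**Low-Rank Action Representations.** Lale et al. [21] study fully observed actions near a subspace. The closest work is [11]. We keep its incoherence condition, up to one logarithm, and drop its assumptions of independent masks, i.i.d. actions, exact low rank and a minimum eigenvalue.

**Completion under Nonuniform Sampling.** In semi-random matrix completion, each entry is revealed with probability at least $p$ [8, 19]. Exact nuclear norm recovery is unaffected by extra entries [8]. For i.i.d., well-conditioned, exactly low-rank actions, one could therefore complete an initial batch and keep its span. This fails when new directions can appear at any time and at any scale. Other batch results treat value-dependent sampling [6] or complete part of a matrix [15, 18]. Ma et al. [23] quantify selection bias in mean estimation, and Theorem 3(a) uses a two-point example of the same kind.

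**Sequential Learning with Missing Data.** Subspace tracking guarantees place statistical assumptions on the stream [4, 24]. Adaptive sampling handles arbitrary streams by requesting whole vectors [20], which our learner cannot do. Hazan, Livni and Mansour [17] learn linear predictors on low-rank data under arbitrary well-conditioned masks, with quasi-polynomial sample complexity. Theorem 5 gives a computational barrier in their mask model.

**Techniques.** Predicting with few abstentions is the KWIK framework [22]. Our potential combines the second-order perceptron [7] with the log-determinant divergence [12]. Positive semidefinite matrices with bounded diagonal appear in online matrix prediction [9, 16]. Halving an error with fresh samples is the idea of the golfing scheme [14]. The difficulty caused by a few unseen large errors also arises in [18].

## 3 Problem Setup

We write $\|v\|_A^2=v^\top Av$. The restriction of $v$ to $\Omega\subseteq[d]$ is $v_\Omega$, padded with zeros when convenient. The notation $\widetilde O$ hides polylogarithmic factors, and $C$ denotes a universal constant.

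**Action model.** Let $\mathcal U\subseteq\mathbb R^d$ be a fixed unknown subspace of dimension $m\ge1$, with orthogonal projector $P$. Its incoherence $\mu\ge1$ is defined by $\max_jP_{jj}=\mu^2m/d$. In round $t\le T$, an adversary who knows the whole past chooses actions $X_{t,1},\dots,X_{t,K}$.

**Assumption 1 (Approximately low-rank actions).** Every action satisfies $\|X_{t,i}\|\le1$ and $\|(I-P)X_{t,i}\|\le\zeta$.

**Missingness and observation model.** For each arm, the learner sees a set $\Omega_{t,i}\subseteq[d]$ and the entries of $X_{t,i}$ in that set.

**Assumption 2 (Positivity).** For all $t,i,j$, the event $j\in\Omega_{t,i}$ has probability at least $p$, conditionally on the past rounds, the current actions, the masks of arms $i'<i$, and $\Omega_{t,i}\setminus\{j\}$.

**Example.** Reveal the coordinates independently with probabilities in $[p,1]$. These probabilities may be arbitrary functions of the complete actions, the history and unobserved confounders. For instance, large entries may always be recorded while small ones are recorded with probability $p$.

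The learner knows $p$, $\zeta$ and $T$. It picks $i_t$ and receives $r_t=\langle X_{t,i_t},\theta^\star\rangle+\eta_t$, where $\|\theta^\star\|\le1$. The noise $\eta_t$ is centered and $1$-sub-Gaussian given everything that precedes it. Regret is measured against an oracle that sees the complete actions:

$$
R_T=\sum_{t=1}^T\max_i\langle X_{t,i}-X_{t,i_t},\theta^\star\rangle .
$$

## 4 Our Algorithm: SIEVE

SIEVE (*Successive Imputation with Ellipsoids and VErification*) processes the $n=KT$ masked actions one at a time.

Call an ellipsoid $\{M^{1/2}c:\|c\|\le1\}$ *flat* if the diagonal of $M$ is small. By incoherence, the unit ball of $\mathcal U$ is flat. Two points of a flat ellipsoid that agree on a random set of coordinates are close, and additional agreement can only help. So we can impute to constant accuracy by learning a flat ellipsoid that fits the observations.

To improve the accuracy, suppose a hint $h$ is within distance $\tau$ of $X\in\mathcal U$. Then $X-Ph=P(X-h)$ lies in $\mathcal U$ and has norm at most $\tau$. Each layer of SIEVE therefore learns a matrix $\Gamma$ that stands in for $P$, together with a flat ellipsoid for the residual $X-\Gamma h$.

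Fix an accuracy $\epsilon=2^{-L}$ with $L\ge1$, and a number $\Lambda\ge\log(2nd^2/\epsilon^2)$. Note that $\Lambda\ge L$. Set

$$
q=\frac p\Lambda,\qquad \alpha=\frac{10^{-5}p}{\Lambda^2},\qquad Q=\frac{m\Lambda}{\alpha}.
$$

Throughout this section, Assumptions 1 and 2 hold, and

$$
\mu^2m/d\le\alpha,\qquad \zeta\le\epsilon\sqrt\alpha. \tag{2}
$$

**Algorithm 1 (SIEVE).** Layer $\ell\in[L]$ has scale $\tau=2^{1-\ell}$ and its own $d\times d$ matrices, initially $\Gamma=0$, $V=(24/\alpha)I$ and $\Sigma=\alpha I$.

When an action $X$ arrives, give each coordinate an independent uniform label in $[L]$. Let $\Omega^\ell$ be the set of observed coordinates with label at most $\ell$. Set $h=0$. Then call layers $\ell=1,\dots,L$ in order, stopping at the first abstention. A call uses $\Omega=\Omega^\ell$ and proceeds as follows.

1. *Rescale.* Let $s=\max\{\tau,\|h\|_{V^{-1}}/\sqrt\alpha\}$. Put $\phi=h/s$, $x=X/s$ and $y=x-\Gamma\phi$. Only $y_\Omega$ is used below.
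2. *Interpolate.* Let $M=\Sigma+\alpha I$, and let $w=(M_{\Omega\Omega})^{-1}y_\Omega$, padded with zeros. Put $N=\|w\|_M$ and $\hat x=\Gamma\phi+Mw$.
3. *Correct.* If $N>5$, let $g=w/N$, choose $j\in\Omega$ maximizing $|y_j|$, and update
$$
\Gamma\leftarrow\Gamma+\Big(g+\frac{y_j}{2\alpha}e_j\Big)\phi^\top V^{-1},\qquad \Sigma^{-1}\leftarrow\Sigma^{-1}-\tfrac12gg^\top .
$$
While some $\Sigma_{ii}>4\alpha$, update $\Sigma^{-1}\leftarrow\Sigma^{-1}+e_ie_i^\top/\Sigma_{ii}$. Then abstain.
4. *Grow.* Otherwise, if $s>\tau$, update $V\leftarrow V+\phi\phi^\top$ and then $\Gamma\leftarrow\Gamma+(\hat x-\Gamma\phi)\phi^\top V^{-1}$. Then abstain.
5. *Answer.* Otherwise set $h\leftarrow\tau\hat x$.

If every layer answers, output $\hat X=h$.

### 4.1 Interpolating inside a Flat Ellipsoid

A random set is *$q$-dense* if it can be coupled to contain a set that includes each coordinate independently with probability $q$. For a call to layer $\ell$, let $\mathcal F$ be generated by the history, the current actions and $\Omega^1,\dots,\Omega^{\ell-1}$. Whether the call takes place is $\mathcal F$-measurable, as are $x$, $\phi$, $y$ and $M$.

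**Lemma 1 (Splitting the mask).** Given $\mathcal F$, the set $\Omega^\ell$ is $q$-dense.

**Lemma 2 (Flat ellipsoids).** Let $A\in\mathbb R^{d\times k}$ have squared row norms at most $\beta$, and let $\Omega$ be $q$-dense. With probability at least $1-ke^{-\Lambda}$, every $c$ with $(Ac)_\Omega=0$ satisfies $\|Ac\|^2\le(2\beta\Lambda/q)\|c\|^2$.

The residual $y$ need not lie in a flat ellipsoid. It may have a few large entries that the mask misses, so an individual answer can be wrong. We charge these errors to the calls on which a large entry is seen. Put $S=\max_{j\in\Omega}|y_j|/\sqrt\alpha$ on a correction, and $S=0$ on other calls.

**Lemma 3 (Accuracy of one call).** Each call has a random variable $H\ge0$ such that $\|\hat x-x\|^2\le\frac14+2H$ whenever $N\le5$, and

$$
\mathbb E[H\mid\mathcal F]\le10^{-5}\,\mathbb E[S^2\mid\mathcal F]+\frac1{50n}.
$$

These three lemmas are proved in Appendix A.

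### 4.2 Controlling the Number of Abstentions

Fix a layer. The *excess* of a hint is $b=(\|h-X\|^2/\tau^2-1)_+$. Let $\mathcal B$, $\mathcal S$ and $\mathcal H$ be the sums of $b$, $S^2$ and $H$ over all calls to the layer. Let $n_c$ and $n_g$ count its corrections and growth steps.

**Lemma 4 (Potential bound).** On every sample path,

$$
n_g\le4Q+\mathcal B,\qquad 2n_c+\tfrac14\mathcal S\le37Q+5\mathcal B+4\mathcal H .
$$

Moreover, the loop in step 3 runs at most $6(d+n)$ times in total.

**Proof sketch.** We measure the distance from $(\Gamma,\Sigma)$ to $(P,P+\alpha I)$. A correction exposes an error in one of the two matrices and decreases this distance. A growth step increases it slightly, but also multiplies $\det V$ by $1+\alpha$. Since the hints lie near $\mathcal U$, this cannot happen often. Appendix B has the proof.

### 4.3 Chaining the Layers

**Theorem 1 (Online imputation).** Under Assumptions 1 and 2 and condition (2), SIEVE uses $O(nLd^3)$ arithmetic operations. Its expected number of abstentions is at most $27LQ=O(m\Lambda^4/p)$, and its outputs satisfy

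$$
\mathbb E\sum_{\text{outputs}}\Big(\frac{\|\hat X-X\|^2}{\epsilon^2}-1\Big)_+\le Q .
$$

**Proof.** We show by induction that $\mathbb E\mathcal B\le Q$ in every layer. In the first layer, $h=0$ and $\tau=1$, so $\mathcal B=0$.

Suppose the claim holds for a layer. Lemma 3 gives $\mathbb E\mathcal H\le10^{-5}\mathbb E\mathcal S+1/50$. All these variables are bounded, by induction on the calls, because $s\ge\tau$, $V\succeq I$ and $\alpha I\preceq M\preceq5\alpha dI$. We may therefore substitute in Lemma 4 and rearrange:

$$
2\,\mathbb En_c+\tfrac15\,\mathbb E\mathcal S\le43Q,\qquad \mathbb En_g\le5Q.
$$

So the layer abstains at most $27Q$ times in expectation, and $\mathbb E\mathcal S\le215Q$.

At the next scale $\tau/2$, an answer has excess $(4\|\hat x-x\|^2-1)_+\le8H$. The expected total is at most $8(215\cdot10^{-5}Q+1/50)\le Q$. This completes the induction, and for the last layer it is the stated accuracy bound.

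Each call costs $O(d^3)$ operations outside the loop, and each loop iteration costs $O(d^2)$. ∎

In particular, the expected total squared error is at most $\epsilon^2(n+Q)$. When $\zeta=0$, it can be made inverse-polynomially small with $\Lambda=O(\log(nd))$.

## 5 Regret Analysis

Take $\Lambda=\log(2KT^2d^2)$. Let $\epsilon$ be the smallest integer power of two that is at least $\max\{T^{-1/2},\zeta/\sqrt\alpha\}$. If $\epsilon>1/2$, the bounds below hold for any policy. Otherwise, pass every offered action to SIEVE. In a round with an abstention, play any arm. In the other rounds, run a standard bandit algorithm on the imputed actions.

**Theorem 2 (Regret under informative missingness).** Suppose Assumptions 1 and 2 hold and $p\ge10^5\Lambda^2\mu^2m/d$.

(a) SIEVE with OFUL runs in polynomial time, does not need $m$, and satisfies

$$
\mathbb ER_T\le C\Big(\Lambda m\sqrt T+\Lambda^4\frac mp+\Lambda^{3/2}\zeta T\sqrt{\frac mp}\Big).
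$$

(b) SIEVE with SquareCB, tuned using $m$, runs in polynomial time and satisfies

$$
\mathbb ER_T\le C\Big(\sqrt{\Lambda KmT}+\Lambda^4\frac mp+\Lambda\zeta T\sqrt{\frac Kp}\Big).
$$

**Interpretation.** The first term is the usual regret with complete observations in dimension $m$. The second pays for abstentions. The third is the price of selection bias, and it vanishes for exactly low-rank actions.

The model of [11] is a special case with $\zeta=0$. There, part (a) replaces both missingness terms of (1) by $m/p$. Up to logarithms, it is no larger than (1) whenever $T\ge p^{-2}$ or $K\le p^{-3}$.

**Proof sketch.** Each abstention costs at most $2$. By Theorem 1, the remaining rounds form a linear bandit with total squared misspecification $O(\epsilon^2T)$ and effective dimension $\widetilde O(m)$. Appendix C gives the algorithms and the proof.

## 6 A Lower Bound: Selection Bias and Subspace Discovery

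Both occurrences of $p$ in Theorem 2 have the right exponent.

**Theorem 3 (Lower bound).** Let $K=2$ and $p\le1/64$.

(a) Let $\mathcal U$ be any subspace containing the all-ones vector. There is an i.i.d. instance satisfying Assumptions 1 and 2 on which every policy has
$$
\mathbb ER_T\ge\frac T8\min\Big\{1,\frac{\zeta}{8\sqrt p}\Big\}.
$$
This holds even if the policy knows $\mathcal U$, $\theta^\star$ and the joint law of actions and masks.

(b) With $\zeta=0$, $m=\mu=1$ and independent Bernoulli($p$) masks, every policy has $\mathbb ER_T\ge\frac12\min\{T,1/(8p^2d)\}$ on some instance.

At the smallest dimension allowed by Theorem 2, part (b) gives $\widetilde\Omega(\min\{T,1/p\})$.

With complete observations, regret $\Omega(\sqrt{mT})$ is unavoidable for $T\ge m^2$ [10]. Hence, for constant $K$, $p\le1/64$ and $T\ge\max\{m^2,m/p^2\}$, the minimax regret over the class of Theorem 2 is

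$$
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{mT}+\frac{\zeta T}{\sqrt p}\Big\}\Big).
$$

Theorem 3 is proved in Appendix D.

## 7 Missingness without Positivity

One might hope to replace Assumption 2 by the requirement that every mask retain enough information. Let $\zeta=0$. Following [17], call a mask *$\sigma$-regular* if $\|x_\Omega\|\ge\sigma\|x\|$ for all $x\in\mathcal U$. A learner who knows $\mathcal U$ recovers every action from such a mask. For one who does not, the problem remains solvable, but the ambient dimension returns.

**Theorem 4 (Arbitrary masks).** If all masks are $\sigma$-regular, an inefficient algorithm given $m$ and $\sigma$ has $\mathbb ER_T\le C\sqrt{KmdT\log(2T/\sigma)}$. Conversely, let $K=2$, $2\le m\le d/2$, $T\ge m^2d$ and $\sigma=1/(3\sqrt d)$. Then every policy has $\mathbb ER_T\ge\sqrt{mdT}/18$ on some instance with $\mu^2\le6$.

For the computational question, write $\chi_I(b)=\prod_{i\in I}b_i$. A *noisy $k$-parity* sample is a pair $(b,Y)$ with $b$ uniform in $\{\pm1\}^n$. The label $Y$ equals $\chi_{S^\star}(b)$, flipped with probability $1/4$, where $S^\star$ is an unknown set of size $k$. We use a standard conjecture, discussed for example in [5].

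**Sparse parity hypothesis.** For every $c$ and all sufficiently large constants $k$, no randomized algorithm running in time $O(n^c)$ distinguishes noisy $k$-parity samples from uniformly labeled samples with probability $2/3$ for every $S^\star$.

**Theorem 5 (Computational barrier).** Assume the sparse parity hypothesis, and fix $\delta,\nu\in(0,1)$. No algorithm running in time $\mathrm{poly}(d,T)$ has $\mathbb ER_T\le\mathrm{poly}(d)\,T^{1-\nu}$ on all instances with the following properties:

- $K=2$, $\zeta=0$, and the action–mask pairs are i.i.d.;
- every mask hides at most $\delta d$ coordinates and is $(1-\delta)$-regular;
- $\mu^2m/d\le d^{-c_\delta}$, where $c_\delta>0$ depends only on $\delta$.

**Proof sketch.** The mask selects which linear equations the action is seen to satisfy. We arrange that solving these equations multiplies the bits in $S^\star$, while the visible entries reveal nothing about $S^\star$. The identity $\sum_{A\subseteq J}\chi_A(v)\chi_A(b)=2^{|J|}\mathbf 1\{v=b_J\}$ lets us do this while hiding only one coordinate in $2^{|J|}$. Both theorems are proved in Appendix E.

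## 8 Discussion

Low rank and an observation floor suffice for efficient decisions under an unknown missingness mechanism. Low rank and informative masks alone do not, under the sparse parity hypothesis.

Our upper bounds are in expectation, and we have not optimized their constants or logarithms. We do not know whether the additive term must be linear in $m$. We also do not know the sharp dependence of the selection-bias term on $K$ and $m$ when both are large.

Assumption 2 conditions on all other coordinates of the mask. It would be interesting to weaken it to a floor on the marginal probabilities, or to allow an adversary who enlarges a Bernoulli mask after seeing it.

# Appendices

## A Interpolation Error: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Condition on the history and the current actions. Let $a_j$ be the label of $j$ if $j$ is observed, and $a_j=\infty$ otherwise. By Assumption 2 and the independence of the labels,

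$$
\Pr\big(a_j=\ell\mid(a_i)_{i\ne j}\big)\ge p/L\ge q .
$$

Conditioning also on $a_j\ge\ell$ can only increase this probability.

Knowing $\Omega^1,\dots,\Omega^{\ell-1}$ is the same as knowing every $\min\{a_i,\ell\}$. If $a_j<\ell$, then $j\in\Omega^\ell$ surely. So, given $\mathcal F$ and the membership of any other coordinates in $\Omega^\ell$, we have $j\in\Omega^\ell$ with probability at least $q$. Exposing the coordinates one at a time gives the coupling. ∎

**Proof of Lemma 2.** The conclusion is preserved when $\Omega$ is enlarged. So we may take $\omega_j=\mathbf 1\{j\in\Omega\}$ to be independent Bernoulli($q$) variables.

For independent symmetric matrices $Y_j$, the master tail bound [25, Theorem 3.6] states that

$$
\Pr\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge\Lambda\Big)\le e^{-\Lambda}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{Y_j}\Big).
$$

Take $Y_j=(q/2-\omega_j)a_ja_j^\top/\beta$, where $a_j^\top$ is row $j$ of $A$. For $\rho\in[0,1]$ we have $1-e^{-\rho}\ge\rho/2$, and therefore $\mathbb Ee^{(q/2-\omega_j)\rho}\le1$. Thus $\log\mathbb Ee^{Y_j}\preceq0$, and the right side is at most $ke^{-\Lambda}$.

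Outside this event, $(Ac)_\Omega=0$ implies

$$
\frac q{2\beta}\|Ac\|^2=c^\top\Big(\sum_jY_j\Big)c\le\Lambda\|c\|^2. \qquad ∎
$$

**Proof of Lemma 3.** Condition on $\mathcal F$. Let $B=\{j:|y_j|>12\sqrt\alpha\}$, and define the $d\times(d+1)$ matrix

$$
A=\big[\,M^{1/2},\ (y-y_B)/12\,\big].
$$

The loop in step 3 ensures $M_{jj}\le5\alpha$, so $A$ has squared row norms at most $6\alpha$. Let $F$ be the event that the conclusion of Lemma 2 fails for $A$. By Lemma 1, it has probability at most $(d+1)e^{-\Lambda}\le1/(nd)$. Set

$$
H=\|y_B\|^2\,\mathbf 1\{\Omega\cap B=\emptyset\}+\frac d{50}\mathbf 1_F .
$$

**Accuracy.** Suppose $N\le5$. By Cauchy–Schwarz, $|(Mw)_j|\le5\sqrt{5\alpha}<12\sqrt\alpha$. Since $(Mw)_\Omega=y_\Omega$, it follows that $\Omega\cap B=\emptyset$.

With $c=(-M^{1/2}w,12)$, we have

$$
x-\hat x=y_B+Ac,\qquad (Ac)_\Omega=0,\qquad \|c\|^2\le169.
$$

Outside $F$, $\|Ac\|^2\le2028\,\alpha\Lambda/q\le1/8$. On $F$, $\|Ac\|^2\le169\cdot6\alpha d\le d/50$. In both cases $\|x-\hat x\|^2\le\frac14+2H$.

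**Expectation.** We have just shown that a call with $\Omega\cap B\ne\emptyset$ is a correction. Hence $\alpha S^2\ge\max_{j\in\Omega\cap B}y_j^2$ on every call, with the empty maximum equal to zero.

Couple $\Omega$ to contain a Bernoulli($q$) set. Considering the events on which that set meets $B$ in exactly one point gives

$$
\alpha\,\mathbb E[S^2\mid\mathcal F]\ge q(1-q)^{|B|-1}\|y_B\|^2\ge q\,\|y_B\|^2\Pr(\Omega\cap B=\emptyset\mid\mathcal F).
$$

Since $\alpha/q\le10^{-5}$, the bound on $\mathbb E[H\mid\mathcal F]$ follows. ∎

## B The Potential: Proof of Lemma 4

We first record a determinant bound. Suppose $v_i=u_i+\xi_i$ for $i\le n$, with $u_i\in\mathcal U$ and $\|u_i\|\le\rho$. Then

$$
\log\det\Big(I+\frac1\lambda\sum_iv_iv_i^\top\Big)\le m\log\Big(1+\frac{2n\rho^2}\lambda\Big)+\frac2\lambda\sum_i\|\xi_i\|^2. \tag{3}
$$

Indeed, $v_iv_i^\top\preceq2u_iu_i^\top+2\xi_i\xi_i^\top$, and $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for $A,B\succeq0$.

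Let $\Sigma_\star=P+\alpha I$. Write $\|A\|_V^2=\operatorname{tr}(AVA^\top)$ for a matrix $A$, and define

$$
D=\operatorname{tr}(\Sigma^{-1}\Sigma_\star)-\log\det(\Sigma^{-1}\Sigma_\star)-d,\qquad \Psi=\|P-\Gamma\|_V^2+D.
$$

Both parts of $\Psi$ are nonnegative. Initially $D\le m/\alpha$ and $\Psi\le25m/\alpha\le25Q$. An answer leaves $\Psi$ unchanged.

For a given call, put $a=\|x-\phi\|$ and $\xi=(I-P)x$. Since $s\ge\tau\ge2\epsilon$, step 1 and (2) give

$$
a^2\le1+b,\qquad \|\xi\|\le\sqrt\alpha/2,\qquad \|\phi\|_{V^{-1}}^2\le\alpha .
$$

**Corrections.** We have $g^\top Mg=1$ and $\langle g,y\rangle=N$. In particular, $\|g\|\le1/\sqrt\alpha$ and $g^\top\Sigma g\le1$. Put $G=g+y_je_j/(2\alpha)$. Using $\|Pe_j\|\le\sqrt\alpha$, we get

$$
\langle G,y\rangle=N+\frac{S^2}2,\qquad \|PG\|\le\|Pg\|+\frac S2,\qquad \|G\|\le\frac{1+S/2}{\sqrt\alpha}.
$$

Also $(P-\Gamma)\phi=y-P(x-\phi)-\xi$. The change in $\|P-\Gamma\|_V^2$ is therefore

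$$
\begin{aligned}
-2\langle G,(P-\Gamma)\phi\rangle+\|G\|^2\|\phi\|_{V^{-1}}^2
&\le-2N-S^2+(2\|Pg\|+S)a+(1+\tfrac S2)+(1+\tfrac S2)^2\\
&=-2N-\tfrac34S^2+\tfrac32S+2+2\|Pg\|a+Sa .
\end{aligned}
$$

Subtracting $\frac12gg^\top$ keeps $\Sigma^{-1}$ positive definite, and changes $D$ by

$$
-\tfrac12g^\top\Sigma_\star g-\log\big(1-\tfrac12g^\top\Sigma g\big)\le-\tfrac12\|Pg\|^2+\log2 .
$$

Each loop iteration changes $D$ by $(\Sigma_\star)_{ii}/\Sigma_{ii}-\log2\le\frac12-\log2<-\frac16$. Now $D$ starts below $m/\alpha\le d$ and rises by at most $\log2$ per call. So there are at most $6(d+n)$ iterations in total.

Add the changes, and use

$$
2\|Pg\|a\le\tfrac12\|Pg\|^2+2a^2,\qquad Sa\le\tfrac14S^2+a^2,\qquad \tfrac32S\le\tfrac14S^2+\tfrac94 .
$$

Since $N>5$, a correction changes $\Psi$ by at most

$$
-2N-\tfrac14S^2+3a^2+5\le-2-\tfrac14S^2+3b. \tag{4}
$$

**Growth steps.** Let $\Gamma'$ and $V'$ be the updated matrices. The nonnegative quadratic $A\mapsto\|A-\Gamma\|_V^2+\|A\phi-\hat x\|^2$ equals $\|A-\Gamma'\|_{V'}^2$ plus its minimum value. Take $A=P$ and apply Lemma 3. The increase in $\Psi$ is at most

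$$
\|P\phi-\hat x\|^2\le2(a^2+\|\xi\|^2)+2\|x-\hat x\|^2\le3+2b+4H. \tag{5}
$$

**Counting.** Each growth step has $\|\phi\|_{V^{-1}}^2=\alpha$, so it multiplies $\det V$ by $1+\alpha$. Apply (3) to these steps with $\lambda=24/\alpha$, $u_i=Px$ and $\rho=1/\epsilon$. Here $\|\phi-Px\|^2\le2a^2+\alpha/2\le3(1+b)$. Writing $\mathcal B_g$ for the total excess on growth steps, we obtain

$$
\frac{\alpha n_g}2\le n_g\log(1+\alpha)\le m\Lambda+\frac\alpha4(n_g+\mathcal B_g).
$$

Thus $n_g\le4Q+\mathcal B_g$. Finally, sum (4) and (5) and use $\Psi\ge0$:

$$
2n_c+\tfrac14\mathcal S\le25Q+3(\mathcal B-\mathcal B_g)+3n_g+2\mathcal B_g+4\mathcal H\le37Q+5\mathcal B+4\mathcal H. \qquad ∎
$$

## C Main Regret Analysis

We prove Theorem 2. Since $R_T\le2T$, we may assume $Q\le T$ and $\epsilon\le1/2$. Theorem 1 then applies. Rounds with an abstention contribute at most $54LQ\le C\Lambda^4m/p$ in expectation. All sums below run over the other rounds.

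Let $z_t=\hat X_{t,i_t}$ and $\delta_t=\max_i\|\hat X_{t,i}-X_{t,i}\|$. Set

$$
\mathcal E=\sum_t\delta_t^2,\qquad \lambda=\epsilon^2T\ge1,\qquad W_t=\lambda I+\sum_{s<t}z_sz_s^\top .
$$

If $\mathcal B$ is the total excess of the outputs, then $\mathcal E\le\epsilon^2(T+\mathcal B)$. Theorem 1 and Markov's inequality give

$$
\mathbb E\mathcal E\le2\lambda,\qquad \Pr(\mathcal E>2\lambda)\le Q/T. \tag{6}
$$

Since $\|z_t-PX_{t,i_t}\|\le\delta_t+\epsilon$, inequality (3) gives

$$
\mathcal G:=\log\det(W_{T+1}/\lambda)\le m\log(1+2T)+4+4\mathcal E/\lambda. \tag{7}
$$

**Part (a).** Let $\hat\theta_t=W_t^{-1}\sum_{s<t}z_sr_s$. Play an arm maximizing $\langle\hat X_{t,i},\hat\theta_t\rangle+\beta_t\|\hat X_{t,i}\|_{W_t^{-1}}$, where

$$
\beta_t=3\sqrt\lambda+\sqrt{\log\det(W_t/\lambda)+2\log T}.
$$

Each $z_s$ is determined before $\eta_s$. By the self-normalized inequality [1, Theorem 1], with probability at least $1-1/T$, for all $t$,

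$$
\Big\|\sum_{s<t}z_s\eta_s\Big\|_{W_t^{-1}}^2\le\log\det(W_t/\lambda)+2\log T.
$$

Work on this event and on $\mathcal E\le2\lambda$. By (6), the complement costs at most $2Q+2$ in expected regret.

Write $r_s=\langle z_s,\theta^\star\rangle+\xi_s+\eta_s$, with $|\xi_s|\le\delta_s$. As in [11], the contraction $Z^\top(\lambda I+ZZ^\top)^{-1}Z\preceq I$ gives $\|\sum_{s<t}z_s\xi_s\|_{W_t^{-1}}\le\sqrt{\mathcal E}$. The ridge bias is at most $\sqrt\lambda$. Hence $\|\hat\theta_t-\theta^\star\|_{W_t}\le\beta_t$.

By optimism and $\beta_t\ge1$, round $t$ has regret at most $2\beta_t\min\{1,\|z_t\|_{W_t^{-1}}\}+2\delta_t$. The elliptical potential bound [1, Lemma 11] states that $\sum_t\min\{1,\|z_t\|_{W_t^{-1}}^2\}\le2\mathcal G$. By (7), the total regret is at most

$$
2\beta_{T+1}\sqrt{2T\mathcal G}+2\sqrt{T\mathcal E}\le C\big(\Lambda m\sqrt T+\epsilon T\sqrt{m\Lambda}\big).
$$

Substituting $\epsilon\le2T^{-1/2}+C\Lambda\zeta/\sqrt p$ proves (a).

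**Part (b).** We use inverse gap weighting [2, 13]. Given predictions $\hat f\in\mathbb R^K$, let $\Delta_i=\max_{i'}\hat f_{i'}-\hat f_i$. Play arm $i$ with probability $\pi_i=1/(u+\gamma\Delta_i)$, where $u\in[1,K]$ normalizes $\pi$. For every $f\in\mathbb R^K$,

$$
\max_if_i-\sum_i\pi_if_i\le\frac K\gamma+\gamma\sum_i\pi_i(\hat f_i-f_i)^2. \tag{8}
$$

To check this, let $*$ maximize $f$. The left side equals

$$
\frac{K-1/\pi_*}\gamma+\sum_i\pi_i(\hat f_i-f_i)+(f_*-\hat f_*).
$$

Each of the last two terms is at most $\frac1{2\gamma\pi_*}+\frac\gamma2\sum_i\pi_i(\hat f_i-f_i)^2$.

For an imputed arm $z$, predict $z^\top(W_t+zz^\top)^{-1}\sum_{s<t}z_sr_s$. Let $\hat f_t$ and $f_t$ be the prediction and the true mean of the played arm. This forecaster satisfies, on every sequence [3, 26],

$$
\sum_t(\hat f_t-r_t)^2-\sum_t(\langle z_t,\theta^\star\rangle-r_t)^2\le\lambda\|\theta^\star\|^2+\sum_tr_t^2\|z_t\|_{W_{t+1}^{-1}}^2 .
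$$

The conditional second moment of $r_t$ is at most $2$, and $\sum_t\|z_t\|_{W_{t+1}^{-1}}^2\le\mathcal G$. Taking expectations and using (6) and (7),

$$
\mathbb E\sum_t(\hat f_t-f_t)^2\le\mathbb E\mathcal E+\lambda+2\,\mathbb E\mathcal G\le C(\lambda+m\Lambda).
$$

Sum (8) with $\gamma=\sqrt{KT/(\lambda+m\Lambda)}$. The result is $C(\sqrt{\Lambda KmT}+\epsilon T\sqrt K)$, which proves (b). ∎

## D Proof of the Lower Bound

**Theorem 3(a).** Let $\theta^\star=\mathbf 1/\sqrt d$ and $c=\min\{1,\zeta/(8\sqrt p)\}$. For each arm, draw a uniform sign $s$ and a set $F$ containing each coordinate independently with probability $p/(1+p)$. Put $X_j=-cs/\sqrt d$ on $F$ and $X_j=cs/\sqrt d$ elsewhere. Reveal all of $F$, and reveal each other coordinate independently with probability $p$.

Each coordinate is then seen with each of its two possible values with probability $p/(1+p)$. So the observation is independent of $s$. Given any history, a policy chooses an arm with $s=-1$ over one with $s=+1$ with probability $1/4$.

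Call an arm *typical* if $|F|\le16pd$. By Markov's inequality this has probability at least $15/16$. A typical arm is within distance $8c\sqrt p\le\zeta$ of $\mathcal U$, and satisfies $s\langle X,\theta^\star\rangle\ge c(1-32p)\ge c/2$.

Replace each atypical arm by the fully revealed zero vector. Assumptions 1 and 2 now hold. With probability at least $1/4-2/16$, neither arm is replaced and the wrong choice above is made. That choice costs at least $c$. ∎

**Theorem 3(b).** Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $\theta^\star=u$ span $\mathcal U$. In round $t$, offer $(s_tu,-s_tu)$ for a fresh uniform sign $s_t$.

The current masks meet an earlier mask with probability at most $4p^2d(t-1)$. If they do not, the visible coordinates of $u$ are independent uniform signs, even given all earlier rewards. The observation is then independent of $s_t$, and the expected regret is $1$. Hence each round with $t-1\le1/(8p^2d)$ costs at least $1/2$. ∎

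## E Proofs for Arbitrary Masks

### E.1 Proof of Theorem 4

**Upper bound.** Let $\rho=\sigma/(4T)$. Take a $\rho$-net $\mathcal N$ of pairs $(P',\theta')$, where $P'$ is a rank-$m$ projector and $\|\theta'\|\le1$, in the operator and Euclidean norms. A volume bound gives $\log|\mathcal N|\le Cmd\log(2T/\sigma)$.

Each pair defines an expert. It takes the minimum-norm least-squares fit $X'$ to the visible entries in the range of $P'$, and predicts $\langle X',\theta'\rangle$ clipped to $[-1,1]$.

Consider a pair within $\rho$ of $(P,\theta^\star)$. Every realized mask is $(\sigma-2\rho)$-regular, hence $\sigma/2$-regular, for the range of $P'$. Also $\|X-P'X\|\le\rho$, which gives $\|(X'-P'X)_\Omega\|\le\rho$. So this expert errs by at most $2\rho+2\rho/\sigma\le1/T$.

Weight the experts by $\exp(-\frac14\cdot\text{cumulative squared loss})$, and predict the weighted mean. With $h_s$ denoting an expert's prediction for the played arm, put

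$$
Z_t=\frac1{|\mathcal N|}\sum_h\exp\Big(-\frac14\sum_{s\le t}\big[(h_s-r_s)^2-\eta_s^2\big]\Big).
$$

If an expert has error $\Delta\in[-2,2]$, its term is multiplied by a factor with conditional mean at most $e^{-\Delta^2/8}\le1-\Delta^2/16$. Jensen's inequality gives $\mathbb E\log Z_T\le-\frac1{16}\mathbb E\sum_t(\hat f_t-f_t)^2$. The accurate expert gives $\mathbb E\log Z_T\ge-\log|\mathcal N|-\frac14$. Summing (8) and optimizing $\gamma$ proves the upper bound.

**Lower bound.** Set

$$
k=\lfloor d/(2m)\rfloor,\qquad h=d-k(m-1)\ge d/2,\qquad D=h(m-1),\qquad \Delta=\sqrt{D/T}.
$$

Then $\Delta^2m\le1$ and $D\ge md/4$. Draw independent uniform signs $a_{ji}$ for $j\in[h]$ and $i\in[m-1]$.

Parametrize $x\in\mathcal U$ by $(z_0,z)\in\mathbb R\times\mathbb R^{m-1}$. The first block of $x$ contains $k$ copies of each $z_i/\sqrt k$. The remaining $h$ coordinates are

$$
x_j=\frac1{\sqrt h}\Big(z_0-\Delta\sum_ia_{ji}z_i\Big).
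$$

Since $|\Delta\sum_ia_{ji}z_i|\le\|z\|$, we have

$$
\|x\|^2\le3(z_0^2+\|z\|^2),\qquad z_0^2\le2hx_j^2+2\|z\|^2 .
$$

So the mask consisting of the first block and any one $j$ is $1/(3\sqrt d)$-regular.

Averaging the second inequality over $j$ gives $z_0^2\le2\|x\|^2$. Thus $x\mapsto z_0/2$ is represented by some $\theta^\star\in\mathcal U$ of norm at most one. It also follows that $x_j^2\le12\|x\|^2/d$. Together with $1/k\le4m/d$, this gives $\mu^2\le6$.

Cycle through the $D$ pairs $(j,i)$. For each, offer $\pm x$ with $z=e_i/3$ and $z_0=\Delta a_{ji}/3$, under the mask above. Since $x_j=0$, the visible entries do not depend on $a$. The mean rewards are $\pm\Delta a_{ji}/6$.

Use standard Gaussian noise. Before any round, at most $T/D$ rewards have depended on its sign $a_{ji}$. The KL divergence between the two values of that sign is at most $(T/D)\Delta^2/18=1/18$. By Pinsker's inequality, the policy errs with probability at least $1/3$. Its regret is therefore at least $\Delta T/9\ge\sqrt{mdT}/18$. ∎

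### E.2 Proof of Theorem 5

Fix an even $r$ with $4\cdot2^{-r/2}\le\delta$. Let $k\ge r$ be a constant, let $\gamma=2^{-k-r}$, and let $n$ be large.

**The subspace.** There is a latent variable $z_I$ for each $I\subseteq[n]$ such that $|I|<r$ or $I\subseteq S^\star$. We define a linear map $E$ from latent vectors to ambient vectors.

For each $I$ with $|I|<r$, one *public* coordinate equals $z_I$. The other coordinates are grouped into blocks $(h,J)$, where $h\in[2^k]$ and $J\subseteq[n]$ has size $r$. A block has one coordinate for each $v\in\{\pm1\}^J$.

Assign to each $I\subseteq S^\star$ with $|I|\ge r$ a distinct block $(h,J)$ with $J\subseteq I$. On that block, set

$$
(Ez)_{h,J,v}=2^{-r/2}\sum_{A\subseteq J}\gamma^{|A|}\chi_A(v)\,z_{I\setminus A}. \tag{9}
$$

Unassigned blocks are zero. Let $\mathcal U$ be the range of $E$.

Keeping only the term $A=\emptyset$ in (9) gives an isometry $E_0$. Counting the other entries gives $\|E-E_0\|_F\le\gamma2^{(k+r)/2}\le2^{-r/2}$. In particular, $\frac12\|z\|\le\|Ez\|\le2\|z\|$. So there is $\theta^\star\in\mathcal U$ with $\|\theta^\star\|\le1$ and $\langle Ez,\theta^\star\rangle=z_{S^\star}/2$.

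**Actions and masks.** For uniform $b\in\{\pm1\}^n$, let $X=Ez$ with $z_I=\gamma^{|I|}\chi_I(b)/(2n^r)$. Then $\|X\|\le1$. Its mean reward is $\Delta\chi_{S^\star}(b)$, where $\Delta=\gamma^k/(4n^r)$.

In every block $(h,J)$, hide only the coordinate $v=b_J$. This hides at most a $2^{-r}\le\delta$ fraction of all coordinates. For every latent vector $z'$,

$$
\|(Ez')_{\Omega^c}\|\le2\cdot2^{-r/2}\|z'\|\le\delta\|Ez'\|,
$$

so the mask is $(1-\delta)$-regular.

For our action, (9) equals

$$
2^{-r/2}z_I\sum_{A\subseteq J}\chi_A(v)\chi_A(b)=2^{r/2}z_I\,\mathbf 1\{v=b_J\}.
$$

Thus every visible block coordinate is zero. The masked action can be computed from $b$ without knowing $S^\star$.

Finally, replace each coordinate by $n^2$ copies scaled by $1/n$, and mask the copies together. This preserves everything above and makes $\max_jP_{jj}\le n^{-2}$. For large $n$ we have $d\le n^{r+3}$ and $\Delta\ge n^{-r-1}$. So we may take $c_\delta=2/(r+3)$.

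**The reduction.** Suppose an algorithm as in the theorem exists. The exponents in the last two bounds do not depend on $k$. Hence there is $c_1\ge1$, independent of $k$, such that $T=n^{c_1}$ gives $\mathbb ER_T\le\Delta T/40$ for large $n$.

In each round, draw two samples $(b,Y)$ and present the corresponding masked actions. Return the reward $2\Delta Y$ of the chosen arm. Declare "parity" if the chosen labels have average above $1/16$, and "uniform" otherwise. If the algorithm exceeds its time bound or fails to choose an arm, declare "uniform".

With uniform labels, the average tends to zero in probability.

With parity labels, $\mathbb E[2\Delta Y\mid b]=\Delta\chi_{S^\star}(b)$, and the noise lies in an interval of length $4\Delta\le2$. So the simulation is a valid bandit instance. The better of two arms has expected parity $1/2$. By Markov's inequality, $R_T\le\Delta T/4$ with probability at least $0.9$. By the Azuma–Hoeffding inequality, with probability at least $0.9-o(1)$ the chosen parities average at least $1/4-o(1)$, and the chosen labels average at least $1/8-o(1)$.

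The test therefore succeeds in both cases. It runs in time $O(n^{c_2})$ with $c_2$ independent of $k$, which contradicts the hypothesis. ∎
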